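# OPTIMAL CONTROL OF OBSTACLE PROBLEMS: STABILITY OF MULTIPLIERS AND OF SINGULAR FREE BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed control of the obstacle problem for the Laplacian in dimension $d\ge2$, with a tracking cost and no control constraints. Can the lack of smoothness at the optimum always be removed by a small change of the data? We prove that optimal controls and their multipliers are compact in the energy norms when the loads converge in a Hölder norm and the targets in $L^s$, $s\geq 2$, $s>d/2$. A negative answer follows. For every bounded domain and every Hölder load, there is a nonempty open set of targets for which the reduced cost is nondifferentiable at each minimizer, and the free boundary of each optimal state has a singular set of positive capacity. In a smooth domain, any smooth closed hypersurface is an optimal contact set for suitable data, and it persists under small smooth perturbations. Compactness fails if the loads converge only in $L^r$, $r<\infty$.

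**AMS Subject Classification.** 49J40, 49K20, 49K40, 35R35.

**Keywords and phrases:** Obstacle problem, optimal control, multipliers, strict complementarity, generic regularity.

## 1. INTRODUCTION

The optimality system of an obstacle control problem contains an adjoint state $p\in H^1_0(\Omega)$ and a multiplier $q\in H^{-1}(\Omega)$. Their product $\langle q,p\rangle$ is nonnegative, and it vanishes if the state is differentiable with respect to the control at the optimum. Bergounioux and Mignot [3] compared the different forms of this system. The one they recommend for computations is displayed with this product equal to zero [3, Sect. 2.2.3]. They also examine strict complementarity and differentiability as possible assumptions [3, Rem. 3.2], while pointing out the weakness of any assumption on the unknown optimum.

Such an assumption would be harmless if it held for generic data. Our question is therefore: is the optimum generically a point of differentiability, with a regular free boundary? Earlier work points in both directions.

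- For a *given* load, degeneracy is exceptional. The state map is Gâteaux differentiable on a dense set (Mignot [17]). Schaeffer conjectured that generic free boundaries have no singular points. This was proved for $d=2$ by Monneau [19] and for $d\le4$ by Figalli, Ros-Oton and Serra [10], who show in general that the singular set is generically $\mathcal H^{d-4}$-null; see also [24]. These results do not apply to a load selected by optimization.
- In finite dimensions, biactive indices with positive multipliers persist under nondegeneracy assumptions (Scheel and Scholtes [23]). There, and also for $d=1$, the product $\langle q,p\rangle$ passes to the limit without difficulty.
- For $d\ge2$, the a priori estimates give only weak convergence of $p$ and $q$. A contact set can be approximated by many small balls on which $p=0$, and the "strange term" of Cioranescu and Murat [7] then appears in the limit. Triples $(y,p,q)$ with $\langle q,p\rangle>0$ can thus be weak limits of strictly complementary ones (Harder and Wachsmuth [14], Rauls and Wachsmuth [21]).

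We prove that this last phenomenon does not occur along optimal solutions when the loads converge in a Hölder norm (Th. 2.2). Nothing is assumed about the contact sets or the sign of $p$, and no second order condition is used. We deduce that our question has a negative answer for every bounded domain, every control cost and every Hölder load (Th. 3.1). For suitable data, the stable singular set is even a whole hypersurface (Th. 3.2).

The proof studies the matrix-valued measure that records the loss of compactness of $\nabla p$. Complementarity forces it to have rank at most one. The sign of the multiplier forbids any direction from carrying more than half of its trace. Hence it vanishes.

Two ingredients come from the biharmonic obstacle problem (Frehse [11, 12], Caffarelli and Friedman [5]): testing with second differences, and the sign of the kernel in Lemma 4.3. For $d=2$, that lemma is essentially Delort's argument for vortex sheets [9]. A link between obstacle control and state constrained problems was observed by Christof and Wachsmuth [6]. Perturbation theorems for regular free boundaries are due to Schaeffer [22] and, for plates, to Pozzolini and Léger [20].

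Section 2 describes the problem and states the stability results. Section 3 gives the open sets of singular problems and a counter-example. All proofs are in Section 4.

## 2. STABILITY OF THE MULTIPLIERS

### 2.1. Problem statement

We use the following setting.

- $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain, and $N>0$.
- $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ is the duality product.
- The load and the target $(f,z)$ belong to $\mathcal D=C^{0,\alpha}(\overline\Omega)\times L^s(\Omega)$, where $0<\alpha<1$, $s\ge2$ and $s>d/2$. Thus $s=2$ is allowed if $d\le3$.
- Sobolev functions are identified with Borel quasi-continuous representatives. A set of zero capacity is called polar, and "q.e." means outside a polar set.

For $v\in L^2(\Omega)$, the state $y=y(v)\in H^1_0(\Omega)$ and the contact force $\xi=\xi(v)$ are defined by
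$$-\Delta y=f+v+\xi,\qquad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0. \tag{2.1}$$
The Lewy–Stampacchia inequality gives $0\le\xi\le(f+v)^-$. An *optimal control* is a global minimizer over $L^2(\Omega)$ of
$$J(v)=\tfrac12\|y(v)-z\|^2+\tfrac N2\|v\|^2 .$$
At least one exists. Given a control $u$, with state $y$ and force $\xi$, set
$$S_y=\{\varphi\in H^1_0(\Omega)\mid \varphi\ge0\text{ q.e. on }\{y=0\},\ (\varphi,\xi)=0\}.$$
We use two results of Mignot [17] (see also [18]). First, the directional derivative of the state at $u$ in the direction $h$ is the solution $\zeta=\Pi h$ of
$$\zeta\in S_y,\qquad (\nabla\zeta,\nabla(\varphi-\zeta))\ge\langle h,\varphi-\zeta\rangle\quad\forall\varphi\in S_y. \tag{2.2}$$
Second, every local minimizer $u$ satisfies the **optimality system**
$$p=-Nu,\qquad -\Delta p+q=y-z, \tag{2.3a}$$
$$p\in S_y,\qquad \langle q,\varphi\rangle\ge0\quad\forall\varphi\in S_y. \tag{2.3b}$$
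This is the system $(\mathcal{OS})_1$ of [3], now known as strong stationarity. We call its solutions $u$ *stationary*. The pair $(p,q)$ is determined by $u$. We put
$$\mathfrak d(u)=\langle q,p\rangle\ge0,\qquad \mathcal B=\{x\in\Omega\mid y(x)=0,\ p(x)>0\}.$$

Finally, $\operatorname{Sing}(y)$ is the set of points $x_0\in\Omega$ at which
$$y(x_0+x)=\tfrac\gamma2\,(e\cdot x)^2+o(|x|^2) \tag{2.4}$$
for some unit vector $e$ and some $\gamma>0$. In Caffarelli's classification [4], these are the singular free boundary points of the top stratum.

### 2.2. Main results

We first relate $\mathfrak d(u)$ to the geometry of the state.

**Proposition 2.1.** *Let $u$ be stationary for $(f,z)\in\mathcal D$.*

i) *$q$ is a Radon measure which vanishes on polar sets. Its restriction to $\{p>0\}$ is nonnegative and concentrated on $\mathcal B$, and $\mathfrak d(u)=\int_{\mathcal B}p\,dq$.*

ii) *At q.e. $x_0\in\mathcal B$, the expansion (2.4) holds with $\gamma=-(f+u)(x_0)\ge0$.*

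iii) *If $\mathfrak d(u)>0$, neither $J$ nor $v\mapsto y(v)$ is Gâteaux differentiable at $u$.*

We say that a stationary control is **locked** in an open set $U\subset\Omega$ if
$$q\big(U\cap\mathcal B\cap\{f+u<0\}\big)>0,$$
and simply *locked* if this holds for $U=\Omega$. When $f\le0$, being locked means exactly that $\mathfrak d(u)>0$. By Proposition 2.1, a control which is locked in $U$ is a point of nondifferentiability, and $\operatorname{Sing}(y)\cap U$ has positive capacity. In particular, this set does not have $\sigma$-finite $\mathcal H^{d-2}$ measure.

**Theorem 2.2.** *Let $(f_n,z_n)\to(f,z)$ in $\mathcal D$. Let $u_n$ be stationary for $(f_n,z_n)$, let $u$ be stationary for $(f,z)$, and assume that $u_n\rightharpoonup u$ in $L^2(\Omega)$. Then*
$$p_n\to p\ \text{ in }H^1_0(\Omega),\qquad q_n\to q\ \text{ in }H^{-1}(\Omega),\qquad \mathfrak d(u_n)\to\mathfrak d(u).$$
*In particular, any sequence of optimal controls for $(f_n,z_n)$ has a subsequence which converges strongly in $H^1_0(\Omega)$ to an optimal control for $(f,z)$.*

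**Theorem 2.3.** i) *Let $u$ be stationary for $(f,z)\in\mathcal D$ and locked in $U$. For all data close enough to $(f,z)$ in $\mathcal D$, every stationary control close enough to $u$ in $L^2(\Omega)$ is locked in $U$.*

ii) *The set $\mathcal O$ of data for which every optimal control is locked is open in $\mathcal D$. It is invariant under multiplication by positive numbers.*

## 3. OPEN SETS OF SINGULAR PROBLEMS

### 3.1. Main results

No choice of Hölder load avoids the set $\mathcal O$.

**Theorem 3.1.** *For every bounded domain $\Omega$ and every $N>0$, there exist $z_0\in L^\infty(\Omega)$ and $\varepsilon>0$ such that $(f,z)\in\mathcal O$ whenever*
$$\|f\|_{C^{0,\alpha}}+\|z-tz_0\|_{L^s}<\varepsilon t\quad\text{for some }t>0 .$$
*Hence, for every $f\in C^{0,\alpha}(\overline\Omega)$, there is a nonempty open set of targets in $L^s(\Omega)$ for which every optimal control $u$ has the following properties: $\mathfrak d(u)>0$, $J$ is not Gâteaux differentiable at $u$, and $\operatorname{Sing}(y(u))$ has positive capacity.*

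This applies, for instance, to the classical load $f\equiv-1$. If the load may be chosen, the singular set can be prescribed.

**Theorem 3.2.** *Let $\partial\Omega$ be smooth, and let $\Sigma\subset\Omega$ be a smooth compact embedded hypersurface without boundary. There exist $f_0\in C^\infty(\overline\Omega)$, negative on $\Sigma$, and a negative $z_0\in C^2(\overline\Omega)$ such that, for all $(f,z)$ close enough to $(f_0,z_0)$ in $C^4(\overline\Omega)\times C^2(\overline\Omega)$:*

i) *the optimal control is unique and locked;*

ii) *$\{y=0\}=\operatorname{Sing}(y)$ is the normal graph over $\Sigma$ of a function $\eta\in C^{3,\alpha}(\Sigma)$, which depends continuously on the data and vanishes for $(f_0,z_0)$;*

iii) *$\xi=0$, $p>0$ in $\Omega$, and $q$ is a surface measure with positive density on $\{y=0\}$.*

### 3.2. A counter-example

Hölder convergence of the loads cannot be replaced by convergence in Lebesgue spaces with finite exponent.

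**Proposition 3.3.** *Let $(f_0,z_0)$ be the data constructed for Theorem 3.2. There are uniformly bounded data $(f_n,z_n)$, converging to $(f_0,z_0)$ in $L^r(\Omega)\times L^\infty(\Omega)$ for all $r<\infty$, with the following properties. The optimal control $u_n$ is unique, its contact set is a finite union of disjoint balls, and the state map is Gâteaux differentiable at $u_n$. In $H^1_0(\Omega)$, the sequence $u_n$ converges weakly, but not strongly, to the optimal control for $(f_0,z_0)$.*

### 3.3. Comparison with optimality systems

**Remark 3.4.** The function space analogue of the relation $(p,\mu)_n=0$ in [3, Sect. 2.2.3] is $\mathfrak d(u)=0$. It fails at every optimum throughout $\mathcal O$. Even for generic data in $\mathcal D$, only the inequality can be required.

**Remark 3.5.** In Theorem 3.2 the contact set is Lebesgue-null, so strict complementarity holds in the sense of [3, Rem. 3.2]. It fails in the sense of capacity. The Lagrange system [3, (3.6)] is solved by $(p_1,p_2,p_3,p_4)=(p,0,q,p)$ if $p_3$ is allowed to be a measure. It has no solution with $p_3\in L^2(\Omega)$, since it forces $p_3=q$.

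## 4. PROOFS

We write $g=y-z$, and $E$ denotes the fundamental solution, $\Delta E=\delta_0$. We use the following facts from potential theory [1].

- Quasi every point is a Lebesgue point of a given $H^1_{\rm loc}$ function.
- A nonnegative element of $H^{-1}(\Omega)$ is a Radon measure which vanishes on polar sets and acts on $H^1_0(\Omega)$ by integration.
- The Newtonian potential (logarithmic if $d=2$) of a finite measure with bounded support is finite q.e.
- Sets of finite $\mathcal H^{d-2}$ measure are polar.

### 4.1. Stability of the multipliers

#### 4.1.1. A priori estimates

**Lemma 4.1.** *Let $u$ be stationary. Then $0\le\xi\le|f|1_{\{p=0\}}$. The distributions*
$$q_+=\Delta p^++g1_{\{p>0\}},\qquad q_-=\Delta p^--g1_{\{p<0\}}$$
*are nonnegative measures, with $q_+(\{p<0\})=0$, $q_-(\{p\ne0\})=0$ and*
$$q=q_+-q_-+g1_{\{p=0\}}. \tag{4.1}$$
*The measure $q$ is concentrated on $\{y=0\}$. If $(f,z,u)$ stays bounded in $\mathcal D\times L^2(\Omega)$, then $y$ and $p$ stay bounded in $H^1_0\cap L^\infty$, $y$ stays bounded in $W^{2,r}_{\rm loc}$ for all $r<\infty$, and the masses of $q_\pm$ stay locally bounded.*

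*Proof.* Since $p\ge0$ on $\{y=0\}$ and $(p,\xi)=0$, we have $p=u=0$ a.e. on $\{\xi>0\}$. This gives the bound on $\xi$.

Let $\theta_\varepsilon(t)=\min(t^+/\varepsilon,1)$ and $0\le\varphi\in C_c^\infty(\Omega)$. Both $\varphi\theta_\varepsilon(p)$ and $-\varphi\theta_\varepsilon(-p)$ belong to $S_y$. Hence (2.3) gives
$$\pm\int\theta_\varepsilon(\pm p)\,(g\varphi-\nabla p\cdot\nabla\varphi)\ \ge\ \int\varphi\,\theta_\varepsilon'(\pm p)|\nabla p|^2\ \ge0 .$$
Letting $\varepsilon\to0$, we get $q_\pm\ge0$. Formula (4.1) follows from $q=\Delta p+g$.

The definitions give $\langle q_+,p^-\rangle=\langle q_-,p^+\rangle=0$. Since $\pm p^-\in S_y$, we also have
$$0=\langle q,p^-\rangle=(g,p^-)+\|\nabla p^-\|^2, \tag{4.2}$$
and thus $\langle q_-,p^-\rangle=0$. This proves the assertions on the sets charged by $q_\pm$.

Next,
$$\|\nabla p\|^2=(g,p)-\mathfrak d(u)\le(g,p). \tag{4.3}$$
This bounds $p$ in $H^1_0$ and $q_\pm$ in $H^{-1}$, and therefore bounds the local masses of $q_\pm$. The function $W=y+|p|\in H^1_0(\Omega)$ satisfies
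$$-\Delta W\le(1+1/N)W+|f|+|z| .$$
Since $s>d/2$, it is bounded by [13, Th. 8.15]. So $\Delta y$ is bounded, which gives the $W^{2,r}_{\rm loc}$ estimates. Finally, $\{y>0\}$ is open, and $q$ vanishes there by (2.3b). ∎

As $y\ge0$ and $\Delta y$ is bounded, Harnack's inequality yields
$$0\le y(x_0+x)\le C|x|^2\qquad\text{if }y(x_0)=0,\quad |x|\le\tfrac14\operatorname{dist}(x_0,\partial\Omega). \tag{4.4}$$
From now on, $\psi\in H^1_0(\Omega)$ is the solution of $-\Delta\psi=f$, and $w=y-\psi$. Thus
$$\Delta w=p/N-\xi. \tag{4.5}$$
By the interior Schauder estimates, $f\mapsto\psi$ is continuous from $C^{0,\alpha}(\overline\Omega)$ to $C^2_{\rm loc}(\Omega)$. This is the reason for the Hölder assumption.

#### 4.1.2. Proof of Proposition 2.1

Assertion i) follows from Lemma 4.1. That lemma also shows that $pq$ is a nonnegative measure concentrated on $\mathcal B$.

*Assertion ii): existence of an expansion.* Extend $p$ and $\xi$ by zero. By (4.5), $y$ differs from $N^{-1}E*p-E*\xi$ by a function in $C^2(\Omega)$, and $D^2(E*p)\in H^1_{\rm loc}$. After removing a polar set, we may assume that $x_0\in\mathcal B$ is a Lebesgue point of $p$ and of $D^2(E*p)$. We may also assume that the potential of $|\nabla p|^2dx$ is finite at $x_0$, that is,
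$$\int_0^1r^{1-d}\int_{B_r}|\nabla p|^2\,dx\,dr<\infty,\qquad B_r=B_r(x_0).$$
For small $r$, the mean of $p$ over $B_r$ exceeds $p(x_0)/2>0$. Poincaré's inequality then gives
$$|\{p=0\}\cap B_r|\le Cr^2\int_{B_r}|\nabla p|^2 .$$
Together with the bound on $\xi$, this shows that $\int\xi(x)|x-x_0|^{-d}dx<\infty$. Consequently
$$\frac1{|B_r|}\int_{B_r}D^2(E*\xi)=\frac{I}{d\,|B_r|}\int_{B_r}\xi+\int_{\mathbb R^d\setminus B_r}D^2E(x-x_0)\,\xi(x)\,dx$$
has a limit as $r\to0$. So the means of $D^2y$ over $B_r$ converge to a matrix $H=H(x_0)$.

By (4.4), the functions $y_r(x)=r^{-2}y(x_0+rx)$ are bounded in $H^2_{\rm loc}(\mathbb R^d)$ and precompact in $C^1_{\rm loc}(\mathbb R^d)$. Moreover $\Delta y_r\to-(f+u)(x_0)$ in $L^1_{\rm loc}$. Every limit lies between $0$ and $C|x|^2$ and has constant Laplacian. By Liouville's theorem it is a quadratic form, and its Hessian must be $H$. Therefore
$$y(x_0+x)=\tfrac12x\cdot Hx+o(|x|^2),\qquad H\ge0,\quad\operatorname{tr}H=-(f+u)(x_0). \tag{4.6}$$

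*Assertion ii): the rank of $H$.* Fix a countable dense family of linear maps $\pi:\mathbb R^d\to\mathbb R^{d-2}$. If $\operatorname{rank}H(x_0)\ge2$, one of them is injective on $\ker H(x_0)$. By (4.6), there is then an integer $j$ such that
$$|x-x_0|\le j\,|\pi(x-x_0)|\qquad\text{whenever } y(x)=0,\ |x-x_0|<1/j .$$
The points $x_0$ associated with a given pair $(\pi,j)$ form a finite union of Lipschitz images of bounded subsets of $\mathbb R^{d-2}$ (a finite set if $d=2$). Such a set is polar. Hence $\operatorname{rank}H\le1$ q.e. on $\mathcal B$.

*Assertion iii).* We have $J'(u;h)=(g,\Pi h)-\langle h,p\rangle$, and the right-hand side is continuous in $h\in H^{-1}(\Omega)$. It is nonnegative, because (2.2) and (2.3) give
$$(g,\Pi h)\ge(\nabla \Pi h,\nabla p)\ge\langle h,p\rangle .$$
If it were linear on $L^2(\Omega)$, it would vanish there, and hence on $H^{-1}(\Omega)$. But for $h=-\Delta p$ we have $\Pi h=p$, and its value is $\mathfrak d(u)>0$. So $J$ is not Gâteaux differentiable at $u$, and neither is the state map. ∎

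#### 4.1.3. A second order identity

For a symmetric positive definite matrix $Q$, define a distribution $M_Q$ in $\Omega$ by
$$\langle M_Q,\varphi\rangle=-\frac1N\int\nabla(\varphi p)\cdot Q\nabla p+\int(g\varphi-2\nabla p\cdot\nabla\varphi-p\Delta\varphi)\;Q:D^2w+\int\varphi\;Q:D^2\psi\,dq. \tag{4.7}$$

**Lemma 4.2.** *Let $u$ be stationary and $\Omega'\Subset\Omega$. Then $M_Q$ is a Radon measure on $\Omega'$, and*
$$M_Q\ge-C\big(\Delta p^-+|g|1_{\{p\le0\}}\big), \tag{4.8}$$
$$1_{\{p>0\}}M_Q=(Q:H)\,1_{\mathcal B}\,q. \tag{4.9}$$
*For fixed $Q$ and $\Omega'$, the constant $C$ is uniform when $(f,z,u)$ stays bounded in $\mathcal D\times L^2(\Omega)$.*

*Proof.* Choose an even, bounded function $\rho\ge0$, supported in a ball $B_R(0)$, with $\frac12\int\rho(h)\,h\otimes h\,dh=Q$. Set
$$L_t\varphi(x)=t^{-2}\int\rho(h)\big(\varphi(x+th)-\varphi(x)\big)\,dh .$$
The operator $L_t$ is symmetric and commutes with $\Delta$. As $t\to0$, we have $L_t\varphi\to Q:D^2\varphi$. The convergence is locally uniform if $\varphi\in C^2$, holds in $L^2_{\rm loc}$ if $\varphi\in H^2_{\rm loc}$, and holds in $H^{-1}(\mathbb R^d)$ if $\varphi\in H^1(\mathbb R^d)$.

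For $\varphi\in C_c^\infty(\Omega')$ and $W\in H^2(\Omega')$, integration by parts gives
$$\langle q,\varphi W\rangle=\int\varphi p\,\Delta W+\int(g\varphi-2\nabla p\cdot\nabla\varphi-p\Delta\varphi)\,W .$$
Taking $W=L_tw$ and using (4.5), we obtain
$$\langle M_Q,\varphi\rangle=\lim_{t\to0}\Big[\int\varphi\,L_ty\,dq+\int\xi\,L_t(\varphi p)\,dx\Big]. \tag{4.10}$$

*First term.* The measure $q$ is concentrated on $\{y=0\}$, where $0\le L_ty\le C$ by (4.4). Along a sequence $t\to0$, the functions $L_ty$ converge weakly-$*$ in $L^\infty(\Omega',|q|)$ to some $m$ with $0\le m\le C$. By (4.6), $m=Q:H$ $q$-a.e. on $\mathcal B$.

*Second term.* Since $p=0$ a.e. on $\{\xi>0\}$, this term equals $T_t^+(\varphi)-T_t^-(\varphi)$, where
$$T_t^\pm(\varphi)=t^{-2}\iint\xi(x)\rho(h)\,(\varphi p^\pm)(x+th)\,dh\,dx$$
are nonnegative measures. Put
$$k=|B_R|^{-1}E*1_{B_R(0)}-E,\qquad k_t=t^{-d}k(\cdot/t).$$
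The function $k$ is radial, nonnegative, integrable and supported in $\overline{B_R(0)}$. By Lemma 4.1,
$$\Delta p^\pm\le\omega_\pm:=q_\pm+|g|1_{\{\pm p>0\}} .$$
For a.e. $x$ with $p(x)=0$ and $B_{Rt}(x)\Subset\Omega$, we therefore have
$$\frac{t^{-2}}{|B_{Rt}|}\int_{B_{Rt}(x)}p^\pm=(k_t*\Delta p^\pm)(x)\le(k_t*\omega_\pm)(x).$$
Let $\varphi\ge0$, and let $\varphi^t(x)$ be the supremum of $\varphi$ over $B_{2Rt}(x)$. Fubini's theorem gives
$$T_t^\pm(\varphi)\le C\int\varphi^t\,\big(k_t*1_{\{p=0\}}\big)\,d\omega_\pm .$$
The functions $k_t*1_{\{p=0\}}$ are uniformly bounded. They tend to zero at each Lebesgue point of $p$ where $p\neq0$, hence $\omega_\pm$-a.e. on $\{p\ne0\}$. Along a further subsequence, the measures $T_t^\pm$ thus converge weakly to measures $T^\pm$ with
$$0\le T^\pm\le C1_{\{p=0\}}\,q_\pm .$$

We have shown that $M_Q=mq+T^+-T^-$. This gives (4.9). With (4.1), it also gives $M_Q\ge-C(q_-+|g|1_{\{p=0\}})$, which implies (4.8). ∎

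#### 4.1.4. Concentration of positive measures

**Lemma 4.3.** *Let $W_n\rightharpoonup0$ in $H^1(\mathbb R^d)$, with supports in a fixed compact set. Assume that $\Delta W_n=\mu_n-r_n$, where $\mu_n\ge0$ and $r_n$ converges strongly in $H^{-1}(\mathbb R^d)$. Then, for every unit vector $e$,*
$$\liminf_{n\to\infty}\int\big(|\nabla W_n|^2-2|\partial_eW_n|^2\big)\ge0 .$$

*Proof.* The kernel
$$K(x)=(e\cdot x)\,\partial_eE(x)=\frac{(e\cdot x)^2}{|\mathbb S^{d-1}|\,|x|^d}$$
is even and nonnegative. It satisfies $\Delta K=2\partial_e^2E-\delta_0$, so that $\Delta^2K=(2\partial_e^2-\Delta)\delta_0$.

Let $\chi\ge0$ be a radial test function equal to $1$ near $0$. Put $K_\varepsilon=\chi(\cdot/\varepsilon)K$ for $0<\varepsilon\le1$. Then $R_\varepsilon=\Delta^2(K-K_\varepsilon)$ is a test function. Since $K_1\in L^1$ and $\Delta^2K_1=(2\partial_e^2-\Delta)\delta_0-R_1$, scaling gives
$$|\widehat{K_\varepsilon}(\zeta)|\le\frac{C\varepsilon^2}{1+\varepsilon^2|\zeta|^2}\le\frac C{1+|\zeta|^2}.$$
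Hence $b_\varepsilon(\mu,\mu')=\langle\mu,K_\varepsilon*\mu'\rangle$ is a bounded symmetric form on $H^{-1}(\mathbb R^d)$. By dominated convergence, $b_\varepsilon(\mu,\mu)\to0$ as $\varepsilon\to0$ for each fixed $\mu$. If $\mu\ge0$, approximation by nonnegative test functions gives $b_\varepsilon(\mu,\mu)\ge0$.

Now
$$\int\big(|\nabla W_n|^2-2|\partial_eW_n|^2\big)=b_\varepsilon(\Delta W_n,\Delta W_n)+\int W_n\,(R_\varepsilon*W_n).$$
The last term tends to zero, because $W_n\to0$ in $L^2$. Let $r=\lim r_n$, so that $\mu_n\rightharpoonup r$. Then
$$b_\varepsilon(\Delta W_n,\Delta W_n)\ge-2b_\varepsilon(\mu_n,r_n)+b_\varepsilon(r_n,r_n)\longrightarrow-b_\varepsilon(r,r).$$
It remains to let $\varepsilon\to0$. ∎

#### 4.1.5. Proof of Theorem 2.2

It is enough to argue along subsequences. We have $y_n\to y$ in $H^1_0(\Omega)$ and $g_n\to g$ in $L^2(\Omega)$. By Lemma 4.1, we may assume that:

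- $p_n\to p$ weakly in $H^1_0$, strongly in $L^2$, and a.e.;
- $D^2w_n\rightharpoonup D^2w$ in $L^r_{\rm loc}$ for all $r<\infty$;
- $q_n\to q$ weakly in the sense of Radon measures.

The measures $\Delta p_n$ have locally bounded mass, so $\nabla p_n$ is precompact in $L^1_{\rm loc}$. With the $L^2$ bound, this gives $\nabla p_n\to\nabla p$ in $L^r_{\rm loc}$ for all $r<2$. Also, (4.2) gives $\|\nabla p_n^-\|\to\|\nabla p^-\|$, whence
$$p_n^-\to p^-\quad\text{in }H^1_0(\Omega). \tag{4.11}$$

Let $A\tau$ be the weak limit in $\Omega$ of the measures $\nabla(p_n-p)\otimes\nabla(p_n-p)\,dx$. Here $\tau$ is a nonnegative measure, and $A(x)$ is a positive semidefinite matrix of trace $1$.

*Step 1: location of $\tau$.* For $0\le\varphi\in C_c^\infty(\Omega)$,
$$0\le\langle q_n,\varphi p_n\rangle=\int\big(g_n\varphi p_n-p_n\nabla p_n\cdot\nabla\varphi-\varphi|\nabla p_n|^2\big)\longrightarrow\langle q,\varphi p\rangle-\int\varphi\,d\tau. \tag{4.12}$$
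Hence $\tau\le pq$. So $\tau=\vartheta\,1_{\mathcal B}\,q$ for some function $\vartheta\ge0$.

*Step 2: $A$ has rank one.* Let $M_{Q,n}$ be the distribution (4.7) associated with $u_n$. By the convergences above and the locally uniform convergence of $D^2\psi_n$, the last two terms of (4.7) pass to the limit. The first term produces the defect measure:
$$M_{Q,n}\longrightarrow M_Q-N^{-1}(Q:A)\,\tau\quad\text{in the sense of distributions.}$$
We pass to the limit in (4.8), using $\limsup 1_{\{p_n\le0\}}\le1_{\{p\le0\}}$ a.e. On each $\Omega'\Subset\Omega$, this gives
$$M_Q-N^{-1}(Q:A)\,\tau\ge-C\big(\Delta p^-+|g|1_{\{p\le0\}}\big).$$
All terms are measures, and the right-hand side does not charge $\{p>0\}$. Restricting to this set and using (4.9), we find
$$\vartheta\;Q:A\le N\,Q:H\qquad q\text{-a.e. on }\mathcal B.$$
Letting $Q$ run through a countable dense set, we obtain $0\le\vartheta A\le NH$. By Proposition 2.1, $H$ has rank at most one. So $A$ has rank one $\tau$-a.e., and its largest eigenvalue is $1$.

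*Step 3: $A\le\frac12I$.* Let $0\le\varphi\in C_c^\infty(\Omega)$ and $W_n=\varphi(p_n-p)$. Then
$$\Delta W_n=\varphi\,q_{n,+}-\varphi\,\Delta(p_n^-+p)+\Big[2\nabla\varphi\cdot\nabla(p_n-p)+(p_n-p)\Delta\varphi-\varphi g_n1_{\{p_n>0\}}\Big].$$
The first term is nonnegative. The second converges in $H^{-1}$ by (4.11). The bracket is bounded in $L^2$ and has fixed compact support, so it is precompact in $H^{-1}$. Lemma 4.3 gives
$$\int\varphi^2\,(1-2\,e\cdot Ae)\,d\tau\ge0$$
for every unit vector $e$. Thus $A\le\frac12I$ $\tau$-a.e. Together with Step 2, this forces $\tau=0$.

*Step 4: convergence up to the boundary.* The measures $p_nq_n$ are nonnegative. So (4.12), with $\varphi\uparrow1$, gives $\liminf\mathfrak d(u_n)\ge\mathfrak d(u)$. By (4.3), $\limsup\|\nabla p_n\|\le\|\nabla p\|$. Therefore $p_n\to p$ in $H^1_0(\Omega)$, and the other two convergences follow.

Finally, let $u_n$ be optimal for $(f_n,z_n)$. Comparison with $v=0$ bounds $u_n$ in $L^2(\Omega)$. Along a weakly convergent subsequence, the states converge strongly. The limit $u$ then satisfies
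$$J(u)\le\liminf J_n(u_n)\le\lim J_n(v)=J(v)\qquad\forall v\in L^2(\Omega).$$
So $u$ is optimal, hence stationary, and the first part applies. ∎

#### 4.1.6. Proof of Theorem 2.3

If $u$ is locked in $U$, then $q(U\cap\{p>Nf^+\})>0$. Since $f$ is continuous, there are a ball $U'\Subset U$ and $c>0$ such that $Nf<c$ on $\overline{U'}$ and $q(U'\cap\{p>c\})>0$. Choose $0\le\varphi\in C_c^\infty(U')$ with $\langle q,\varphi(p-c)^+\rangle>0$.

Along any sequence as in Theorem 2.2,
$$\langle q_n,\varphi(p_n-c)^+\rangle\longrightarrow\langle q,\varphi(p-c)^+\rangle .$$
For large $n$, we thus have $q_n(U'\cap\{p_n>c\})>0$ and $Nf_n<c$ on $U'$. So $u_n$ is locked in $U$. This proves i).

The openness of $\mathcal O$ follows from i) and the last assertion of Theorem 2.2. Multiplying $(f,z)$ by $t>0$ multiplies all optimal $(u,y,p,q)$ by $t$, which gives the invariance. ∎

### 4.2. Open sets of singular problems

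Let $\lambda$ be the first Dirichlet eigenvalue of $\Omega$, with eigenfunction $\phi_1>0$. The next lemma is a variant of the global optimality criteria in [2, 6].

**Lemma 4.4.** *Let $f,z\in L^2(\Omega)$. If $u$ satisfies (2.3) with $q\ge0$ and $p\ge-2N\lambda y$, then $u$ is the unique optimal control.*

*Proof.* Put $h=v-u$ and $\zeta=y(v)-y$. Since $\pm y\in S_y$, we have $\langle q,y\rangle=0$. With (2.3), this gives
$$J(v)-J(u)=\tfrac12\|\zeta\|^2+\tfrac N2\|h\|^2+\langle q,y(v)\rangle+(p,\xi(v)).$$
Moreover,
$$-(y,\xi(v))\ge(\zeta,\xi(v)-\xi)=\|\nabla\zeta\|^2-(h,\zeta)\ge\lambda\|\zeta\|^2-(h,\zeta).$$
Hence $J(v)-J(u)\ge\frac12\|\zeta\|^2+\frac N2\|h-2\lambda\zeta\|^2$, which is positive unless $h=0$. ∎

#### 4.2.1. Proof of Theorem 3.1

By Theorem 2.3 ii), it suffices to find $z_0\in L^\infty(\Omega)$ with $(0,z_0)\in\mathcal O$. We build the optimal state by gluing two strict subsolutions of $\Delta+2\lambda$.

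Assume that $B_{2R}=B_{2R}(0)\Subset\Omega$. Let $G$ be a radial solution of $(\Delta+2\lambda)G=0$ in $\mathbb R^d\setminus\{0\}$ which tends to $+\infty$ at $0$. Let $\chi\in C_c^\infty(B_R)$ equal $1$ near $0$. For small $\varepsilon_1>0$, the function $a=\phi_1-\varepsilon_1\chi G$ satisfies
$$(\Delta+2\lambda)a>0\quad\text{in }\Omega\setminus\{0\}.$$
Moreover $a<-1$ in $B_r\setminus\{0\}$ for some $r<R$.

Choose $0\le\theta\in C_c^\infty(B_r)$ with $\theta(0)>0$, so small that
$$b=\varepsilon_2\big(x_d^2+\theta(x)|x_d|^3\big)$$
satisfies $\Delta b\ge\varepsilon_2$. Fix $\varepsilon_2>0$ and $\kappa\in(0,1)$ such that $b+\kappa<\phi_1$ on $\overline{B_{2R}}$.

Let $j$ be a smooth convex function with $j(t)=|t|$ for $|t|\ge\kappa$. Define
$$y=\tfrac12\big(a+b+j(a-b)\big)\ \text{ in }B_{2R},\qquad y=\phi_1\ \text{ in }\Omega\setminus B_R .$$
The two definitions agree where they overlap, and $y=b$ in $B_r$. In $B_{2R}$ we have $y\ge\max(a,b)\ge0$. With $\ell=\frac12(1+j'(a-b))\in[0,1]$, convexity gives
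$$(\Delta+2\lambda)y\ge\ell\,(\Delta+2\lambda)a+(1-\ell)(\Delta+2\lambda)b .$$
Thus $(\Delta+2\lambda)y>0$ throughout $\Omega$.

Set $u=-\Delta y$, $\xi=0$ and $p=N\Delta y$. The function $p$ is locally Lipschitz and equals $-N\lambda\phi_1$ outside $B_R$, so $p\in H^1_0(\Omega)$. We have $p>-2N\lambda y$, and in particular $p>0$ on $\{y=0\}$. Furthermore,
$$\Delta p=q+F,\qquad q=12N\varepsilon_2\,\theta\,\mathcal H^{d-1}|_{\{x_d=0\}},\qquad F\in L^\infty(\Omega).$$
The measure $q$ is nonnegative, nonzero and supported in $\{y=0\}$. Hence (2.3) holds for $f=0$ and $z_0=y+F$, and $u$ is locked. By Lemma 4.4, it is the unique optimal control. ∎

#### 4.2.2. Proof of Theorem 3.2

Let $\nu$ be a unit normal field on $\Sigma$, and let $\varrho$ be the corresponding signed distance. We write $P=p/N=-u$.

*Step 1: the reference data.* Let $P_0\in H^1_0(\Omega)$ solve
$$-\Delta P_0=c-\mathcal H^{d-1}|_\Sigma .$$
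It is Lipschitz, and smooth up to $\Sigma$ from each side. Fix $c>0$ so large that $P_0\ge\operatorname{dist}(\cdot,\partial\Omega)$.

Let $W\in H^1_0(\Omega)$ solve $\Delta W=P_0$. It is of class $C^{2,1}$ and piecewise smooth. Its second order Taylor polynomial $\widetilde W$ in $\varrho$ along $\Sigma$ is smooth, and $W-\widetilde W=O(|\varrho|^3)$. Fix $\gamma>\max P_0$, and set
$$y_0=W-\widetilde W+\tfrac\gamma2\varrho^2$$
in a thin neighborhood of $\Sigma$. Extend $y_0$ to $\overline\Omega$, smoothly off $\Sigma$, so that $0<y_0<Nc$ in $\Omega\setminus\Sigma$, and so that $y_0$ vanishes on $\partial\Omega$ with nonzero normal derivative. Put
$$f_0=P_0-\Delta y_0,\qquad z_0=y_0-Nc .$$
Near $\Sigma$, $f_0=\Delta(\widetilde W-\gamma\varrho^2/2)$ is smooth. On $\Sigma$ we have $f_0=P_0-\gamma<0$ and $D^2y_0=\gamma\,\nu\otimes\nu$.

*Step 2: equations for the contact set.* For $(\eta,\sigma)$ near $(0,1)$ in $C^{3,\alpha}(\Sigma)\times C^{1,\alpha}(\Sigma)$, let $X_\eta(x)=x+\eta(x)\nu(x)$. Let $\mu$ be the image of the measure $\sigma\mathcal H^{d-1}|_\Sigma$ under $X_\eta$. By the Lax–Milgram lemma, the linear system
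$$\Delta y=P-f,\qquad\Delta P=\mu-(y-z)/N,\qquad y,P\in H^1_0(\Omega) \tag{4.13}$$
has a unique solution. For $(\eta,\sigma,f,z)=(0,1,f_0,z_0)$, it is $(y_0,P_0)$.

We want $y=0$ and $\nabla y=0$ on $X_\eta(\Sigma)$. To avoid a loss of derivatives, we write these conditions in terms of $V=(\nabla y)\circ X_\eta$. Let $V_T$ be its tangential part, and let $\beta=(I+\eta\nabla_\Sigma\nu)V_T$. Then
$$\nabla_\Sigma(y\circ X_\eta)=\beta+(V\cdot\nu)\nabla_\Sigma\eta .$$
Define
$$\mathcal F(\eta,\sigma,f,z)=\big(V\cdot\nu,\ \operatorname{div}_\Sigma\beta-y\circ X_\eta\big).$$
This map vanishes at the reference point. If $\mathcal F=0$, then $(\Delta_\Sigma-1)(y\circ X_\eta)=0$. It follows that $y\circ X_\eta=0$, and then that $V=0$.

We claim that $\mathcal F$ is of class $C^1$ with values in $C^{3,\alpha}(\Sigma)\times C^{2,\alpha}(\Sigma)$. Extend $X_\eta$ to a $C^{3,\alpha}$ diffeomorphism $\Psi_\eta$ of $\overline\Omega$ which is affine in $\eta$ and equals the identity near $\partial\Omega$. Pull (4.13) back by $\Psi_\eta$. We obtain second order transmission problems across the fixed surface $\Sigma$, in divergence form. Their $C^{2,\alpha}$ coefficients depend smoothly on $\eta$, and the conormal jumps are $0$ and $\sigma$.

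As $(f,z)\in C^4\times C^2$, the functions $f\circ\Psi_\eta$ and $(\nabla f)\circ\Psi_\eta$ in $C^{1,\alpha}$, and $z\circ\Psi_\eta$ in $C^{0,\alpha}$, are $C^1$ functions of $(\eta,f,z)$. Schauder theory for transmission problems [16] shows that $P\circ\Psi_\eta$ is piecewise $C^{2,\alpha}$ and that $y\circ\Psi_\eta$ is piecewise $C^{3,\alpha}$. Both depend in a $C^1$ way on all variables, since inversion of a linear isomorphism is smooth.

Finally, $\Delta\partial_iy=\partial_i(P-f)$, with no surface term because $P\in H^1$. The pulled back right-hand side is piecewise $C^{1,\alpha}$. We apply the same argument to $\partial_iy$ multiplied by a cutoff function. It shows that $(\nabla y)\circ\Psi_\eta$ is piecewise $C^{3,\alpha}$ near $\Sigma$, with $C^1$ dependence. This proves the claim.

*Step 3: linearization.* Let $\mathcal G$ be the inverse of $\Delta^2+1/N$ with the boundary conditions $\varphi=\Delta\varphi=0$. At the reference point, the derivative of $y$ in the direction $(\eta',\sigma')$ is $y'=\mathcal G\mu'\in H^2\cap H^1_0(\Omega)$, where
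$$\langle\mu',\varphi\rangle=\int_\Sigma(\sigma'\varphi+\eta'\partial_\nu\varphi).$$
Since $\nabla y_0=0$ on $\Sigma$, the derivatives of $y\circ X_\eta$ and of $V$ are $y'|_\Sigma$ and $\nabla y'+\gamma\eta'\nu$. Therefore
$$D_{(\eta,\sigma)}\mathcal F\,(\eta',\sigma')=\big(\gamma\eta'+\partial_\nu y',\ (\Delta_\Sigma-1)(y'|_\Sigma)\big).$$
It suffices to show that
$$\mathcal T:(\eta',\sigma')\mapsto(\gamma\eta'+\partial_\nu y',\ y'|_\Sigma)$$
is an isomorphism from $C^{3,\alpha}\times C^{1,\alpha}$ onto $C^{3,\alpha}\times C^{4,\alpha}$.

Traces of layer potentials on a smooth surface are classical pseudodifferential operators [15]. The contributions of $\eta'$ to $\partial_\nu y'$ and to $y'|_\Sigma$ have orders at most $-1$ and $-2$, so they are compact between the spaces above. The contribution of $\sigma'$ to $\partial_\nu y'$ has order at most $-2$, so it is bounded. Its contribution to $y'|_\Sigma$ is symmetric and elliptic of order $-3$, with principal symbol
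$$\frac1{2\pi}\int_{\mathbb R}\frac{dt}{(|\zeta|^2+t^2)^2}=\frac1{4|\zeta|^3}.$$
Up to a compact operator, $\mathcal T$ is thus triangular, with diagonal entries of index zero. So it is Fredholm of index zero.

If $\mathcal T(\eta',\sigma')=0$, then
$$\|\Delta y'\|^2+\tfrac1N\|y'\|^2=\langle\mu',y'\rangle=-\gamma\int_\Sigma(\eta')^2 .$$
Hence $y'=0$ and $\eta'=0$, and then $\sigma'=0$. So $\mathcal T$ is an isomorphism.

*Step 4: conclusion.* For $(f,z)$ near $(f_0,z_0)$, the implicit function theorem gives a solution $(\eta,\sigma)$ of $\mathcal F=0$, with $\sigma>0$, depending continuously on the data. The function $P$ is close to $P_0$ in $C^{0,\alpha}(\overline\Omega)$, and in $C^1$ near $\partial\Omega$. Thus $P>0$ in $\Omega$, and $y$ is close to $y_0$ in $C^2(\overline\Omega)$.

In a fixed tubular neighborhood of $\Sigma$ we have $\partial_\varrho^2y>\gamma/2$, and $y$ has a double zero on each normal segment. In the rest of $\Omega$, $y>0$ by $C^1$ closeness to $y_0$. So $y\ge0$ and $\{y=0\}=X_\eta(\Sigma)$. On this surface $D^2y$ is nonzero and annihilates tangent vectors, so each of its points is in $\operatorname{Sing}(y)$.

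Relations (2.1) and (2.3) hold with $u=-P$, $\xi=0$ and $q=N\mu$, and $u$ is locked. By Lemma 4.4, it is the unique optimal control. ∎

#### 4.2.3. Proof of Proposition 3.3

We use the following consequence of the construction of Dal Maso and Malusa [8], which extends [7]. Let $m\geq0$ be a finite measure with compact support in $\Omega$ which vanishes on polar sets. Then there are finite unions $\Lambda_n$ of disjoint closed balls, lying within distance $\delta_n\to0$ of $\operatorname{supp}m$, with this property: the solutions $P_n\in H^1_0(\Omega\setminus\Lambda_n)$ of $-\Delta P_n=c$, extended by zero, converge weakly in $H^1_0(\Omega)$ to the solution of $-\Delta P+Pm=c$.

We take $m=P_0^{-1}\mathcal H^{d-1}|_\Sigma$, so that the limit is $P_0$. The functions $P_n$ are nonnegative and uniformly bounded. Moreover, $q_n=N(\Delta P_n+c)$ is a nonnegative measure carried by $\Lambda_n$.

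Let $\chi_n\geq0$ be a standard cutoff function, equal to $0$ within distance $2\delta_n$ of $\Sigma$ and to $1$ beyond distance $3\delta_n$. Choose $0\le\Theta_n\in C_c^\infty(\Omega)$ which vanishes on $\Lambda_n$, is positive on $\{|\varrho|\le3\delta_n\}\setminus\Lambda_n$, and satisfies $\|\Theta_n\|_{C^2}\to0$. Set
$$y_n=\chi_ny_0+\Theta_n,\qquad \xi_n=1_{\Lambda_n},\qquad u_n=-P_n,$$
$$f_n=P_n-\Delta y_n-\xi_n,\qquad z_n=y_n-Nc .$$
Since $y_0=O(\varrho^2)$ and $\nabla y_0=O(|\varrho|)$, the functions $\Delta y_n$ are uniformly bounded and converge a.e. to $\Delta y_0$. So the data converge as stated.

By construction, (2.1) and (2.3) hold, with $\{y_n=0\}=\Lambda_n$. By Lemma 4.4, $u_n$ is the unique optimal control. The cone $S_{y_n}=H^1_0(\Omega\setminus\Lambda_n)$ is a subspace. Hence the state map is Gâteaux differentiable at $u_n$, and $\mathfrak d(u_n)=0$. On the other hand,
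$$\mathfrak d(-P_0)=N^2\int_\Sigma P_0>0 .$$
By (4.3), the convergence cannot be strong in $H^1_0(\Omega)$. ∎

## 5. CONCLUSION

For the unconstrained tracking problem with Hölder loads, the multipliers of optimal controls are stable in the energy norms. As a result, minimization selects singular free boundaries and points of nondifferentiability on open sets of data. An analysis which assumes a regular free boundary at the optimum, or strict complementarity in the sense of capacity, leaves out a nonempty open set of targets for each such load.

Two questions remain open here. We do not know whether the optimal free boundary is generically regular outside the closure of $\mathcal O$ when $f<0$. Nor do we know whether Theorem 2.2 holds under control constraints.
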